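# A sharp lower bound for relative belief estimation with prior-normalized kernel losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Evans and Jang obtain the relative belief estimate as a limit of Bayes rules by discretizing the parameter space. We determine the cost of using instead a translation-invariant kernel loss, divided by the prior mass of the kernel. Consider positive continuous priors on an open subset of $\mathbb R^k$, and continuous relative belief ratios with a unique maximizer. The Bayes rules converge if the maximum of the ratio exceeds its boundary values by more than a critical factor, and no smaller factor suffices. For discretization the factor is 1. Over even kernels satisfying mild regularity conditions, its minimum is exactly $(4/3)^{k/2}$, attained only by Gaussian kernels. The minimum is also found when prior mass is measured at any other fixed multiple of the kernel's width. If that multiple tends to 0, the factor 1 is recovered if and only if the kernel is positive definite.

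## 1 Introduction

Suppose that a model and a proper prior have been specified for data $x$, and that the quantity of interest $\psi=\Psi(\theta)$ ranges over an open set $\Omega\subset\mathbb R^k$. Write $\pi$ for the marginal prior density of $\psi$, $\Pi$ for the corresponding measure and $m(x\mid\psi)$ for the integrated likelihood. The relative belief ratio
$$RB(\psi)=\frac{\pi(\psi\mid x)}{\pi(\psi)}=\frac{m(x\mid\psi)}{m(x)}$$
measures the evidence that $\psi$ is the true value. Its maximizer $\psi_{RB}$ is the relative belief estimate.

Evans and Jang (2011, 2024) derive this estimate from decision theory. When $\psi$ takes finitely many values, it is a Bayes rule for 0–1 loss divided by the prior probability of the true value. For continuous $\psi$ they partition $\Omega$ into small cells and obtain $\psi_{RB}$ as a limit of Bayes rules (Theorem 6 of the 2024 paper). They also write down the loss that would make the partition unnecessary,
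$$L_\lambda(\psi,a)=\frac{I\{\psi\notin B_\lambda(a)\}}{\Pi(B_\lambda(\psi))},\tag{1}$$
where $B_\lambda(a)$ is a small ball or cube centered at $a$. They set it aside because one term of its posterior risk can be infinite. That term does not involve the action, however, and it is finite when $\Omega$ and $RB$ are bounded. It is therefore natural to ask whether their theorem extends to (1), or to a better-designed loss of the same kind.

This paper shows that it does not, and finds exactly how close one can come. We replace the indicator of the ball by a kernel $K$, subject only to the conditions of Section 2.2. Each kernel has a critical factor. To guarantee convergence of the Bayes rules for all positive continuous priors, the maximum of $RB$ must exceed its values near the boundary of $\Omega$ by this factor. The main result is that
$$\text{critical factor of }K\ \ge\ (4/3)^{k/2},$$
with equality exactly for Gaussian kernels. Below this level the Bayes rules can select values against which there is evidence. The obstruction disappears if the prior is measured on a scale of smaller order than the loss, but only when $K$ is positive definite.

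There are several antecedents. The usual derivation of MAP estimates as limits of Bayes rules also needs conditions; see Bassett and Deride (2019), and Klebanov, Lambley and Sullivan (2023) for small-ball modes in general. The difficulty here is a different one, since it is caused by the denominator of (1).

The critical factor turns out to be the best constant, over distributions with a density, in the covering lemma used to prove universal consistency of kernel regression. That constant was shown to be finite by Devroye and Wagner (1980), Spiegelman and Sacks (1980) and Devroye and Krzyżak (1989). The closest earlier result is that of Aldaz (2021), who identified it for balls as a strict kissing number. We know of no earlier determination of its value for the Gaussian kernel, or of its minimum over kernels. Our lower bound uses the sharp Young inequality of Beckner (1975) and Brascamp and Lieb (1976). Our upper bound is an integral version of an inequality for positive semidefinite matrices due to Friedland and Karlin (1975).

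Section 2 describes the losses. Section 3 gives the critical factor and its minimum, Section 4 shows when the obstruction can be removed, and Section 5 treats credible regions. Proofs are in the Appendix, apart from some short calculations that motivate the general results.

## 2 Prior-based losses

### 2.1 Relative belief inferences

Throughout, $\pi$ is positive and continuous on $\Omega$, and $RB$ is bounded and continuous. A *model* means the family $\{m(\cdot\mid\psi):\psi\in\Omega\}$. Put
$$RB^*=\sup_\Omega RB,\qquad RB_\partial=\inf_{C}\ \sup_{\Omega\setminus C}RB,$$
where $C$ runs over the compact subsets of $\Omega$. When $\Omega$ is unbounded, $\infty$ counts as one of its boundary points.

Call $x$ *regular* if $RB$ has a unique maximizer and $RB^*>RB_\partial$. For continuous $RB$ this is equivalent to the separation hypothesis in Theorem 6 of Evans and Jang (2024). Note that $RB^*/RB_\partial$ is a ratio of integrated likelihoods, so it does not depend on $\pi$.

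### 2.2 Kernel losses and their Bayes rules

A *kernel* is an even Borel function $K:\mathbb R^k\to[0,1]$ with two properties:

- $K(0)=1$, and $K$ is continuous at 0.
- $K(u)\le\bar K(|u|)$ for a nonincreasing function $\bar K\le1$ with $\int\bar K(|u|)\,du<\infty$.

The second property implies $\bar K(s)=o(s^{-k})$ as $s\to\infty$. For $\lambda,\rho>0$ define
$$L_\lambda(\psi,a)=\frac{1-K((\psi-a)/\lambda)}{N_\lambda(\psi)},\qquad N_\lambda(\psi)=\int K\Big(\frac{\psi-b}{\rho\lambda}\Big)\,\Pi(db).\tag{2}$$
Thus errors are judged on the scale $\lambda$, and prior mass is measured on the scale $\rho\lambda$. The loss (1) has $\rho=1$ and $K$ an indicator.

The posterior risk of $a$ is $\int N_\lambda^{-1}\,d\Pi(\cdot\mid x)-\rho^{-k}U_\lambda(a)$, where
$$U_\lambda(a)=\rho^k\int K\Big(\frac{\psi-a}{\lambda}\Big)\frac{RB(\psi)}{N_\lambda(\psi)}\,\Pi(d\psi).$$
Lemma 6 and its proof show that $U_\lambda$ is bounded, and that the first term of the risk is finite for bounded $\Omega$. In all cases actions are compared through $U_\lambda$.

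A family of points $\delta_\lambda\in\mathbb R^k$ is an *asymptotic Bayes rule* at $x$ if
$$U_\lambda(\delta_\lambda)\ge\sup_{a\in\Omega}U_\lambda(a)-o(1)\quad\text{as }\lambda\to0.$$
Such families always exist. They include the exact Bayes rules for any action space containing $\Omega$. If $\Omega$ is bounded, then $U_\lambda$ is the convolution of a bounded function with an integrable one. It is therefore continuous, and exact Bayes rules exist in the closure of $\Omega$.

## 3 Estimation: comparable scales

In this section $\rho$ is fixed. Put $K_\rho(u)=K(u/\rho)$ and, for a probability measure $Q$ on $\mathbb R^k$,
$$A(Q)=\int\frac{K(y)}{(K_\rho*Q)(y)}\,Q(dy).$$
The denominator is positive $Q$-almost everywhere. We write $A(q)$ when $Q$ has density $q$. The *critical factor* of $K$ is
$$\kappa(K,\rho)=\rho^k\sup_qA(q),$$
where the supremum is over probability densities. It is finite by Lemma 6. The first result explains the name.

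**Theorem 1.** Let $K$ be a kernel and $\rho>0$.

(a) If $x$ is regular and $RB^*>\kappa(K,\rho)RB_\partial$, then every asymptotic Bayes rule converges to $\psi_{RB}$.

(b) Let $\xi$ be a boundary point of $\Omega$. There is a positive $C^\infty$ prior density on $\Omega$ with the following property. For every model and every $x$ satisfying
$$RB^*<\kappa(K,\rho)\liminf_{\psi\to\xi}RB(\psi),$$
every asymptotic Bayes rule lies outside any given compact subset of $\Omega$ for all small $\lambda$.

Both statements remain true if $N_\lambda$ is replaced by $\max(\eta(\lambda),N_\lambda)$ with $\eta(\lambda)=o(\lambda^k)$.

The last sentence shows that truncating the denominator at such a level, in the manner of Evans and Jang, does not help. The prior in (b) is built to attain the exact factor. Failure also occurs for familiar priors.

**Example 1.** *The loss (1).*

Let $K=I_{(-1,1)}$ and $\rho=1$, let $\psi$ be uniform on $(0,1)$, and let $x\sim N(\psi,1)$. Every $x\in(0,1)$ is regular, with $\psi_{RB}=x$. As $\lambda\to0$,
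$$U_\lambda(\lambda)\to RB(0+)\int_0^2\frac{dy}{\min(y+1,2)}=\big(\tfrac12+\log2\big)RB(0+),$$
and similarly at the other endpoint. Now
$$\frac{RB^*}{\max\{RB(0+),RB(1-)\}}\le e^{1/8}<\tfrac12+\log2,$$
while $U_\lambda\to RB$ uniformly on compact subsets of $(0,1)$ by Lemma 7. So for every $x\in(0,1)$ the Bayes rules approach the set $\{0,1\}$.

More generally, let $K=I_B$ for the open unit ball $B$ of a norm. Then $\kappa(K,1)$ equals the largest number $N$ of points of $B$ at mutual distances at least 1. The argument follows Aldaz (2021).

For the lower bound, dilate such a configuration slightly and concentrate $q$ near its points. This gives $A(q)=N$. For the upper bound, put $P_1=B$, choose $y_i\in P_i$ with
$$Q(y_i+B)\le\inf_{y\in P_i}Q(y+B)+\epsilon,$$
and put $P_{i+1}=P_i\setminus(y_i+B)$. This exhausts $B$ in at most $N$ steps. Each piece removed contributes at most 1 to $\int_B\{Q(y+B)+\epsilon\}^{-1}Q(dy)$, so letting $\epsilon\to0$ gives $A(Q)\le N$.

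The critical factor is thus $2^k$ for cubes. For Euclidean balls it is $2,5,12$ in dimensions $1,2,3$. ∎

Other kernels do better, but there is a limit. Take $\rho=1$ and $q$ proportional to $K$. The Cauchy–Schwarz inequality, followed by the sharp Young inequality with all three exponents equal to $3/2$, gives
$$A(q)=\int\frac{K^2}{K*K}\ \ge\ \frac{(\int K^{3/2})^2}{\int K\,(K*K)}\ \ge\ \Big(\frac43\Big)^{k/2}.$$
This bound tests a single density. Nevertheless, for the Gaussian kernel no probability measure gives a larger value. The complete result is as follows.

**Theorem 2.** For every $k\ge1$ and $\rho>0$,
$$\min_K\kappa(K,\rho)=\kappa_k(\rho):=\begin{cases}(1-\rho^2/4)^{-k/2},&\rho\le\sqrt2,\\[2pt] \rho^k,&\rho\ge\sqrt2,\end{cases}$$
where the minimum is over all kernels on $\mathbb R^k$. For $\rho<\sqrt2$ it is attained if and only if $K(u)=\exp(-u'Su)$ almost everywhere, for some positive definite matrix $S$. For $\rho\ge\sqrt2$ it is attained by $K(u)=\exp(-|u|^\alpha)$, where $\rho^\alpha=2$.

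Since $\kappa_k(\rho)>1$, no fixed $K$ and $\rho$ give a convergence theorem as strong as the one obtained by discretizing. The failure can be severe from the evidential point of view.

**Corollary 3.** For every $\Omega$, every kernel $K$, every $\rho>0$ and every $s\in(1,\kappa_k(\rho))$, there are a positive $C^\infty$ prior, a model and a regular $x$ such that every asymptotic Bayes rule with values in $\Omega$ satisfies
$$RB(\delta_\lambda)=\min_\Omega RB=RB(\psi_{RB})/s<1$$
for all small $\lambda$.

Proof: Take a smooth $b:\Omega\to[0,1]$ with compact support that equals 1 at exactly one point. Let $x$ be Bernoulli with success probability
$$\frac{1+(s-1)b(\psi)}{2s},\tag{3}$$
and suppose $x=1$ is observed. Then $x$ is regular. Off the support of $b$, the ratio $RB$ equals its minimum $RB^*/s$. This minimum is less than 1 because $RB$ is nonconstant with prior mean 1. Now apply Theorems 1(b) and 2. ∎

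**Example 2.** *Normal means.*

Let $x\sim N_k(\psi,I)$ with $\Omega=\mathbb R^k\setminus\{0\}$. Take $\rho=1$ and the prior of Theorem 1(b) for $\xi=0$. For $x\ne0$ we have $\psi_{RB}=x$ and $RB^*/RB_\partial=\exp(|x|^2/2)$. Since $RB$ vanishes at infinity, the argument for Lemma 7(ii) shows that the rules stay bounded. Hence
$$\lim_{\lambda\to0}\delta_\lambda=\begin{cases}x,&|x|^2>2\log\kappa(K,1),\\ 0,&|x|^2<2\log\kappa(K,1).\end{cases}$$
The limit is a hard-thresholding rule. Whatever the kernel, the threshold for $|x|^2$ under the corresponding prior is at least $k\log(4/3)$. ∎

## 4 Estimation: separated scales

Theorem 2 says how finely the prior must be resolved. A critical factor of at most $s$, where $1<s\le2^{k/2}$, is attainable if and only if
$$\rho^2\le4(1-s^{-2/k}).$$
For fixed $s$ and large $k$ the right side is approximately $8(\log s)/k$. So the scale used for the prior must be finer than that of the loss by a factor of order $\sqrt k$.

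This suggests letting $\rho$ tend to 0 with $\lambda$. If $N_\lambda(\psi)$ is replaced by the density $\pi(\psi)$ itself, the Bayes rule maximizes an ordinary convolution of $RB$, and the shape of $K$ does not matter. One might expect the same to be true as $\rho\to0$, but it is not.

Call $K$ *positive definite* if $\hat K(\omega)=\int K(u)\cos(\omega'u)\,du\ge0$ for all $\omega$.

**Theorem 4.** Fix $\Omega$ and a kernel $K$, and suppose that $\rho=\rho(\lambda)\to0$ as $\lambda\to0$. The following are equivalent.

(i) $K$ is positive definite.

(ii) For every positive continuous prior on $\Omega$, every model and every regular $x$, every asymptotic Bayes rule converges to $\psi_{RB}$.

Balls and cubes therefore fail however quickly $\rho(\lambda)$ decreases, since their Fourier transforms change sign. The Gaussian kernel succeeds, and gives $\psi_{RB}$ as a limit with neither discretization nor truncation. So does the kernel $\prod_i(1-|u_i|)_+$, which is the probability that $0$ and $u$ fall in the same cell of a randomly translated unit grid.

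## 5 Credible regions

For $0<\gamma<1$, the relative belief region and the lowest posterior loss region are
$$C_\gamma=\{\psi\in\Omega:RB(\psi)\ge c_\gamma\},\qquad D_{\lambda,\gamma}=\{\psi\in\Omega:U_\lambda(\psi)\ge d_{\lambda,\gamma}\}.$$
In each case the cutoff is the largest one giving posterior content at least $\gamma$. When regions are compared by posterior content, the obstruction does not appear.

**Theorem 5.** Suppose that $RB(\psi)$ has a continuous posterior distribution. For every kernel and every fixed $\rho$,
$$\Pi(D_{\lambda,\gamma}\,\Delta\,C_\gamma\mid x)\to0\quad\text{as }\lambda\to0.$$

So in the situation of Theorem 1(b) the regions can converge correctly while the points of least posterior loss move to the boundary.

## 6 Conclusions

The partition used by Evans and Jang does essential work. Among the losses (2) with $\rho=1$, the best substitute is Gaussian, and even this requires a ratio of $(4/3)^{k/2}$ between the maximum evidence and the evidence at the boundary. Their conclusion is recovered in full when the kernel is positive definite and the prior is measured on a scale of smaller order. Kernels whose shape varies with position or with $\lambda$ have not been considered here.

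## Appendix

**Lemma 6.** Fix a kernel $K$ and $\rho_0>0$. There is a finite function $\tau$ on $[0,\infty)$, with $\tau(R)\to0$ as $R\to\infty$, such that
$$\rho^k\int_{|y|\ge R}\frac{K}{K_\rho*Q}\,dQ\le\tau(R)$$
for all $\rho\le\rho_0$ and all probability measures $Q$.

Proof: This is the standard covering argument. Choose $c>0$ with $K(u)\ge1/2$ for $|u|\le c$, and partition $\mathbb R^k$ into cubes $P$ of diameter $c\rho$. On $P$ we have $K_\rho*Q\ge Q(P)/2$, so $\int_P(K_\rho*Q)^{-1}dQ\le2$. Also $K(y)\le\bar K((|u|-c\rho_0)_+)$ for $y,u\in P$, and $P$ has volume $(c\rho/\sqrt k)^k$. Summing over the cubes that meet $\{|y|\ge R\}$ gives the result with
$$\tau(R)=2(\sqrt k/c)^k\int_{|u|\ge R-c\rho_0}\bar K((|u|-c\rho_0)_+)\,du.\qquad∎$$

**Lemma 7.** Let $\lambda\to0$, with $\rho\le\rho_0$ allowed to depend on $\lambda$.

(i) $U_\lambda\to RB$ uniformly on compact subsets of $\Omega$.

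(ii) For every $\epsilon>0$ there is a compact $C\subset\Omega$ such that
$$\sup_{a\in\mathbb R^k\setminus C}U_\lambda(a)\le\kappa(K,\rho)(RB_\partial+\epsilon)+o(1).$$

Proof: Extend $\pi$ and $RB$ by 0 outside $\Omega$, and put $q(y)=\lambda^k\pi(a+\lambda y)$. Then $N_\lambda(a+\lambda y)=(K_\rho*q)(y)$, and
$$U_\lambda(a)=\rho^k\int RB(a+\lambda y)\frac{K(y)q(y)}{(K_\rho*q)(y)}\,dy.\tag{4}$$
By Lemma 6, the region $|y|\ge R$ contributes at most $RB^*\tau(R)$.

For $\psi$ in a compact subset of $\Omega$ and a small fixed $d>0$,
$$\frac{N_\lambda(\psi)}{(\rho\lambda)^k}=\int_{|u|\le d/(\rho\lambda)}K(u)\pi(\psi-\rho\lambda u)\,du+O\Big(\frac{\bar K(d/(\rho\lambda))}{(\rho\lambda)^k}\Big).$$
This converges uniformly to $\pi(\psi)\int K$. Hence $\rho^kq/(K_\rho*q)\to1/\int K$, uniformly for $|y|\le R$ and $a$ in a compact subset of $\Omega$. Letting $\lambda\to0$ and then $R\to\infty$ in (4) proves (i).

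For (ii), choose a compact $C_0\subset\Omega$ outside which $RB\le RB_\partial+\epsilon$. Let $C$ be its closed $d$-neighborhood, with $d$ small enough that $C\subset\Omega$. If $a\notin C$, the region $|y|<d/\lambda$ contributes at most $\kappa(K,\rho)(RB_\partial+\epsilon)$ to (4). The rest contributes at most $RB^*\tau(d/\lambda)$. ∎

For a density $q$ and $t>0$, write $q^{(t)}(y)=t^kq(ty)$. The next lemma places rescaled copies of prescribed densities inside a single prior.

**Lemma 8.** Let $\xi$ be a boundary point of $\Omega$. For all large $n$, let $\lambda_n>0$ and let $q_n$ be a $C^\infty$ density supported in $\{y:\lambda_n|y|\le1/(8n^2)\}$. Then there are a positive $C^\infty$ prior density on $\Omega$ and balls $E_n\subset\Omega$, tending to $\xi$ and with centers $z_n$, such that
$$U_\lambda(z_n)\ge\Big(\inf_{E_n}RB\Big)\,\rho^k\int\frac{K\,q_n^{(\lambda/\lambda_n)}}{K_\rho*q_n^{(\lambda/\lambda_n)}+c_Kn^{2k+2}(\rho\lambda)^k}\,dy\tag{5}$$
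for all large $n$ and all $\lambda,\rho>0$. The constant $c_K$ depends only on $K$.

Proof: Choose disjoint balls in $\Omega$ with centers $v_j\to\xi$ and radii $s_j\to0$. Choose strictly increasing integers $n_j\ge2/s_j$, with $n_1$ large, and a unit vector $e$. For $n_j\le n<n_{j+1}$ put $z_n=v_j+e/n$, and let $E_n$ be the closed ball of radius $1/(8n^2)$ about $z_n$.

The open ball of radius $1/n$ about $z_n$ lies in the $j$th ball. Also $|1/n-1/l|\ge1/(2\min(n,l)^2)$ for $l\ne n$. It follows that $E_n$ is at distance at least $1/(4n^2)$ from every other $E_l$.

Define, on $\Omega$,
$$\pi(\psi)=c\Big\{e^{-|\psi|^2}+\sum_{n\ge n_1}n^{-2}\lambda_n^{-k}q_n\Big(\frac{\psi-z_n}{\lambda_n}\Big)\Big\},$$
where $c$ is the normalizing constant. The sum is locally finite in $\Omega$, so $\pi$ is positive and smooth. For $\psi=z_n+\lambda y\in E_n$,
$$\frac{N_\lambda(\psi)}c\le n^{-2}\big(K_\rho*q_n^{(\lambda/\lambda_n)}\big)(y)+(\rho\lambda)^k\int K+2\bar K\Big(\frac1{4n^2\rho\lambda}\Big).$$
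Since $s^k\bar K(s)$ is bounded, the last two terms sum to at most $c_Kn^{2k}(\rho\lambda)^k$. Keeping only the $n$th term of $\pi$ in the numerator of $U_\lambda(z_n)$ gives (5). ∎

**Proof of Theorem 1**: Write $\kappa=\kappa(K,\rho)$.

(a) By Lemma 7(i), $U_\lambda(\psi_{RB})\to RB^*$, so $\liminf U_\lambda(\delta_\lambda)\ge RB^*$. Choose $\epsilon$ with $\kappa(RB_\partial+\epsilon)<RB^*$. By Lemma 7(ii), $\delta_\lambda$ eventually lies in a compact $C\subset\Omega$. Uniform convergence on $C$ gives $RB(\delta_\lambda)\to RB^*$. Since the maximizer is unique, $\delta_\lambda\to\psi_{RB}$.

(b) Any density $q$ is the limit, in $L^1$ and almost everywhere, of smooth compactly supported densities. Their convolutions with $K_\rho$ converge uniformly to $K_\rho*q$. By Fatou's lemma, the supremum defining $\kappa$ may therefore be restricted to such densities. Choose $g_i$ among them with $\rho^kA(g_i)>\kappa-1/i$. By Fatou's lemma again, there is $\epsilon_i>0$ such that
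$$\rho^k\int\frac{Kg_i^{(t)}}{K_\rho*g_i^{(t)}+\epsilon}\,dy>\kappa-\frac1i\qquad\text{for }|t-1|\le\epsilon_i,\ 0<\epsilon\le\epsilon_i.\tag{6}$$

Let $\lambda_n=e^{-\sqrt n}$. Then $\lambda_{n+1}/\lambda_n\to1$, and $\lambda_n$ decreases faster than every power of $1/n$. We can thus let $i(n)\to\infty$ so slowly that, for all large $n$, the density $q_n=g_{i(n)}$ satisfies the support condition of Lemma 8, and
$$1-\lambda_{n+1}/\lambda_n\le\epsilon_{i(n)},\qquad(c_K+1)n^{2k+2}(\rho\lambda_n)^k\le\epsilon_{i(n)}.$$
Take the prior given by Lemma 8. It does not depend on the model or the data. Applying (5) and (6) for $\lambda_{n+1}<\lambda\le\lambda_n$ gives
$$\liminf_{\lambda\to0}\ \sup_\Omega U_\lambda\ \ge\ \kappa\liminf_{\psi\to\xi}RB(\psi)\ >\ RB^*.$$
On a compact subset of $\Omega$ we have $U_\lambda\le RB^*+o(1)$ by Lemma 7(i). This proves (b).

Now suppose the denominator is truncated at $\eta=o(\lambda^k)$. Truncation only decreases the integrand in (4), and it is eventually inactive on each compact subset of $\Omega$. So Lemma 7 still holds. It adds at most $n^2\eta/c$ to the denominator in (5). For small $\lambda$ this is covered by the use of $c_K+1$ above. ∎

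For a continuous positive definite kernel $J$ and finite signed measures $\mu,\nu$, put
$$\langle\mu,\nu\rangle=\iint J(y-z)\,\mu(dy)\,\nu(dz).$$
This is a positive semidefinite bilinear form. The following lemma is the form of the Friedland–Karlin inequality that we need.

**Lemma 9.** For such a $J$, every finite positive measure $\sigma$ and every probability measure $Q$,
$$\int\frac{(J*\sigma)^2}{J*Q}\,dQ\le\langle\sigma,\sigma\rangle.$$

Proof: For $\epsilon>0$ let $g=(J*\sigma)/(J*Q+\epsilon)$, a bounded function. Put
$$T=\int g\,(J*\sigma)\,dQ=\langle gQ,\sigma\rangle.$$
Since $J$ is even and nonnegative, the inequality $2g(y)g(z)\le g(y)^2+g(z)^2$ gives
$$\langle gQ,gQ\rangle\le\int g^2\,(J*Q)\,dQ\le T.$$
By the Cauchy–Schwarz inequality, $T^2\le T\langle\sigma,\sigma\rangle$. Hence $T\le\langle\sigma,\sigma\rangle$, and the result follows on letting $\epsilon\downarrow0$. ∎

**Proof of Theorem 2**: We use the sharp Young inequality in the following form (Lieb and Loss, 2001, Theorem 4.2). Let $p_1,p_2,p_3>1$ satisfy $\sum_i1/p_i=2$. For nonnegative, nonzero $f_i\in L^{p_i}(\mathbb R^k)$,
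$$\iint f_1(y)f_2(y-z)f_3(z)\,dy\,dz\le\prod_{i=1}^3Y_{p_i}^k\|f_i\|_{p_i},\qquad Y_p^2=\frac{p^{1/p}}{(p')^{1/p'}},\tag{7}$$
where $p'$ is the exponent conjugate to $p$. Equality requires each $f_i$ to equal, almost everywhere, a multiple of a nondegenerate normal density.

*Lower bound for $\rho<\sqrt2$.* Put $t=\rho^2/4\in(0,1/2)$ and
$$p=2(1-t),\qquad s=\frac{1-t}{1-2t}.$$
Then $p,s>1$, and
$$\frac2p+\frac1s=2,\qquad p'=2s,\qquad s'=\frac{1-t}t,\qquad\Big(s-\frac12\Big)p=s.$$
Let $f=K^{s-1/2}$ and $V=\int K^s\in(0,\infty)$. Then
$$\int\sqrt Kf=\|f\|_p^p=V,\qquad\|K_\rho\|_s=\rho^{k/s}V^{1/s}.$$

For any density $q$, the Cauchy–Schwarz inequality gives
$$A(q)\ge\frac{(\int\sqrt K\,q)^2}{\int q\,(K_\rho*q)}.$$
Take $q$ proportional to $fI\{|y|\le R\}$ and let $R\to\infty$. By monotone convergence and (7),
$$\kappa(K,\rho)\ \ge\ \frac{\rho^kV^2}{\int f\,(K_\rho*f)}\ \ge\ \frac{\rho^kV^2}{(Y_p^2Y_s)^k\rho^{k/s}V^{2/p+1/s}}=\Big(\frac{\rho^{1/s'}}{Y_p^2Y_s}\Big)^k.\tag{8}$$

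To evaluate the constant, use $\rho^2=4t$:
$$\begin{aligned}2(1-t)\log\frac{\rho^{1/s'}}{Y_p^2Y_s}&=t\log(4ts')-\log p+(1-2t)\log(p'/s)\\&=t\log\{4(1-t)\}-\log\{2(1-t)\}+(1-2t)\log2\\&=-(1-t)\log(1-t).\end{aligned}$$
So the right side of (8) is $(1-t)^{-k/2}=\kappa_k(\rho)$.

If $\kappa(K,\rho)=\kappa_k(\rho)$, then equality holds in (7) for $(f,K_\rho,f)$. Thus $K$ is almost everywhere a multiple of a normal density. Since $K$ is even and continuous at 0, with $K(0)=1$, it has the stated form.

*Lower bound for $\rho\ge\sqrt2$.* Since $K_\rho*q\le1$, we have $A(q)\ge\int Kq$. This tends to 1 as $q$ concentrates at 0, so $\kappa(K,\rho)\ge\rho^k$.

*Attainment for $\rho<\sqrt2$.* An invertible linear change of variables does not alter $\kappa$, so it suffices to treat $K(u)=e^{-|u|^2/2}$. Let $\sigma$ be $(2/\rho^2)^{k/2}$ times the $N_k(0,(2-\rho^2)I)$ distribution. Then
$$(K_\rho*\sigma)(u)=e^{-|u|^2/4}=\sqrt{K(u)}.$$
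By Lemma 9 with $J=K_\rho$, every probability measure $Q$ satisfies
$$A(Q)\le\int\sqrt K\,d\sigma=\Big(\frac2{\rho^2}\Big)^{k/2}\Big(\frac{4-\rho^2}2\Big)^{-k/2}=\rho^{-k}(1-\rho^2/4)^{-k/2}.$$

*Attainment for $\rho\ge\sqrt2$.* If $\rho^\alpha=2$, then $0<\alpha\le2$. So $K(u)=e^{-|u|^\alpha}$ is positive definite, being the characteristic function of an isotropic stable law. Moreover $K_\rho=\sqrt K$. Lemma 9, with $J=K_\rho$ and $\sigma$ the unit mass at 0, gives $A(Q)\le1$. ∎

**Proof of Theorem 4**: Suppose (i) holds. We show that
$$\limsup_{\rho\to0}\kappa(K,\rho)\le1.\tag{9}$$
Statement (ii) then follows from Lemma 7, exactly as in the proof of Theorem 1(a).

An integrable function that is continuous at 0 and has a nonnegative Fourier transform has an integrable transform (Stein and Weiss, 1971, Chapter I, Corollary 1.26). So $K$ agrees almost everywhere with a continuous positive definite function. Since $\kappa$ involves only densities, we may use this version of $K$.

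Fix $R,\epsilon>0$. Choose a continuous, compactly supported $f\ge0$ such that $f^2>K$ on $\{|y|\le R\}$ and $\int f^2\le(1+\epsilon)\int K$. Let $\sigma$ have density $f/\int K_\rho$. As $\rho\to0$ we have $K_\rho*\sigma\to f$ uniformly, so $(K_\rho*\sigma)^2\ge K$ on $\{|y|\le R\}$ for small $\rho$. With $J=K_\rho$, the inequality $2f(y)f(z)\le f(y)^2+f(z)^2$ gives
$$\langle\sigma,\sigma\rangle\le\frac{\int f^2}{\int K_\rho}\le(1+\epsilon)\rho^{-k}.$$
By Lemmas 9 and 6, $\kappa(K,\rho)\le1+\epsilon+\tau(R)$ for small $\rho$. This proves (9).

Now suppose (i) fails, and choose $\omega$ with $w=\hat K(\omega)/\hat K(0)\in[-1,0)$. The function
$$H(v)=\frac{2+\cos v}{2+w\cos v}=1+\frac{(1-w)\cos v}2+\frac{(1-w)|w|\cos^2v}{2(2+w\cos v)}$$
has mean $\bar H>1$ over a period. Choose a smooth, compactly supported $\chi$ with $0\le\chi\le1$ such that
$$s_0:=\bar H\,\frac{\int K\chi}{\int K}>1.$$

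Put $\lambda_n=e^{-n}$ and $\rho_n=\rho(\lambda_n)$, and let
$$q_n(y)=Z_n^{-1}\chi(y)\{2+\cos(\omega'y/\rho_n)\},$$
where the normalizing constants satisfy $Z_n\le3\int\chi$. These densities satisfy the support condition of Lemma 8 for large $n$. Since $\chi\le1$ and $K$ is even,
$$(K_{\rho_n}*q_n)(y)\le Z_n^{-1}\rho_n^k\Big(\int K\Big)\{2+w\cos(\omega'y/\rho_n)\}.$$

Take the prior of Lemma 8 and apply (5) at $\lambda=\lambda_n$. Because $n^{2k+2}\lambda_n^k\to0$ and $2+w\cos v\ge1$,
$$U_{\lambda_n}(z_n)\ge(1-o(1))\Big(\inf_{E_n}RB\Big)\frac{\int K(y)\chi(y)H(\omega'y/\rho_n)\,dy}{\int K}.$$
The last fraction tends to $s_0$. To see this, approximate $H$ uniformly by trigonometric polynomials and apply the Riemann–Lebesgue lemma.

Finally take the model (3) with $1<s<s_0$ and the regular observation $x=1$. Then
$$\liminf_nU_{\lambda_n}(z_n)\ge s_0RB^*/s>RB^*.$$
By Lemma 7(i), $\delta_{\lambda_n}$ leaves every compact subset of $\Omega$. So (ii) fails. ∎

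**Proof of Theorem 5**: Take $0<\gamma_1<\gamma<\gamma_2<1$. Continuity of the posterior distribution of $RB$ gives $\Pi(C_{\gamma_i}\mid x)=\gamma_i$. Together with Lemma 7(i) and dominated convergence, it also gives
$$\Pi(\{U_\lambda\ge c_{\gamma_i}\}\,\Delta\,C_{\gamma_i}\mid x)\to0,\qquad i=1,2.$$
Hence $c_{\gamma_2}\le d_{\lambda,\gamma}\le c_{\gamma_1}$ for small $\lambda$. Within $\Omega$ we then have
$$\{U_\lambda\ge c_{\gamma_1}\}\subset D_{\lambda,\gamma}\subset\{U_\lambda\ge c_{\gamma_2}\}.$$
Since $C_{\gamma_1}\subset C_\gamma\subset C_{\gamma_2}$, it follows that
$$\limsup_{\lambda\to0}\Pi(D_{\lambda,\gamma}\,\Delta\,C_\gamma\mid x)\le\gamma_2-\gamma_1,$$
and the right side is arbitrarily small. ∎
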